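# Reachable laws for mean-field control systems driven by sub-diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask to which laws a sub-diffusion $B_{L_t}$ on the torus can be steered at time $T$ by a control of finite energy. Here $B$ is a Brownian motion and $L$ is the inverse of an independent subordinator with drift $\kappa$. For Brownian motion, the reachable laws are those of finite entropy. For $\kappa>0$ we find instead two sharp thresholds, both set by the probability $p_T$ that the sub-diffusion is active at time $T$. We consider targets that dominate a positive multiple of Lebesgue measure, and initial laws satisfying an integrability condition that is automatic in dimension one.

If the control acts through $dL_t$, a bounded density is reachable (in the weak formulation when $d\ge2$) if its rough mass is less than $p_T$, and is not reachable if that mass exceeds $p_T$. The rough mass is the mass left over by minorants of finite Fisher information. If the control acts through $dt$, a law is reachable if its singular mass is less than $1-p_T$, and is not reachable if that mass exceeds $1-p_T$. For $dL_t$-controls, the entropy criterion is restored when $L$ is known in advance. For the $\alpha$-stable subordinator, a uniform initial law and $0<\gamma<1$, all positive $C^\gamma$ densities are reachable through $dL_t$ if and only if $\gamma>2-2\alpha$.

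## 1 Introduction

In mean-field control, a planner gives one rule to a large population and judges it by the distribution of the agents. A basic question is which distributions can be produced at all. For a Brownian motion on the torus with a drift of finite energy, the answer is classical: at any time $T>0$, the reachable laws are exactly those of finite entropy. This goes back to Föllmer [9]; see also [6, 12]. It underlies the Schrödinger problem [13] and is closely tied to the planning problem for mean-field games [15].

Sub-diffusions describe agents whose motion is interrupted by traps. Zhang and Chen [18] introduced mean-field control for systems driven by a sub-diffusion, and proved necessary and sufficient maximum principles. Their model has two time scales, $dt$ and $dL_t$. It also has two filtrations. Controls are adapted to the filtration $\mathbb F'$ of the sub-diffusion, while adjoint processes are adapted to a filtration $\widetilde{\mathbb F}$ that contains the whole clock $L$ from the start. We show that the time scale and the filtration each change the set of laws that the planner can reach.

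The theory of [17, 18] has since been developed for general subordinators [19], by dynamic programming [20], and for linear quadratic teams [8]. These works optimize a cost and do not prescribe the terminal law. Time-fractional mean-field games are studied in [3, 16], and a time-fractional planning problem is formulated and treated numerically in [14]. For Brownian noise, controllability of mean-field dynamics is studied in [10], and transport up to an end time chosen by the controller in [7]. We know of no earlier description of the reachable laws of a sub-diffusion.

Let $S$ be a subordinator with drift $\kappa$ and inverse $L$, and let $B$ be an independent Brownian motion. On the torus $\mathbb T^d$ we consider
$$dX_t=u_t\,dL_t+dB_{L_t}\qquad\text{and}\qquad dX_t=u_t\,dt+dB_{L_t}.$$
Bounded mean-field drifts can be absorbed in the control (Remark 3.2). Let $p_T$ be the probability that an agent is active, that is, not trapped, at time $T$. In the first equation, an agent cannot foresee a trap and cannot leave one. The agents trapped at time $T$ therefore sample an occupation measure, and they cannot form a rough density. In the second equation, trapped agents can be moved without noise, and they alone can form a singular measure.

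Our main results are Theorems 4.1, 4.2, 5.4, 5.5, 6.1 and 7.1. In (i)–(iii) below, the target dominates a positive multiple of Lebesgue measure, and the initial law satisfies Hypothesis 3.4. That hypothesis holds for every initial law when $d=1$, and for bounded initial densities in every dimension.

**(i)** Let $\kappa>0$ and let the control act through $dL_t$. The *rough mass* $\mathfrak r(f)$ of a density $f$ is one minus the supremum of the masses of its minorants of finite Fisher information. For bounded $f$,
$$\mathfrak r(f)<p_T\ \Longrightarrow\ f\text{ is reachable}\ \Longrightarrow\ \mathfrak r(f)\le p_T .$$
When $d=1$, the number $1-\mathfrak r(f)$ is the essential lower Riemann integral of $f$, and our controls are adapted to $X_0$ and $\mathbb F'$. When $d\ge2$, they are feedback controls and the state equation is solved weakly.

**(ii)** Let $\kappa>0$ and let the control act through $dt$. If $\mathfrak s(\mu)$ is the mass of the singular part of $\mu$, then
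$$\mathfrak s(\mu)<1-p_T\ \Longrightarrow\ \mu\text{ is reachable}\ \Longrightarrow\ \mathfrak s(\mu)\le 1-p_T .$$
No entropy condition is needed. In an explicit example, (ii) gives a minimal control time, while (i) gives a *maximal* one: a target can be reached before a certain time and never after it.

**(iii)** With $dL_t$-controls adapted to $X_0$ and $\widetilde{\mathbb F}$, a density is reachable if and only if it has finite entropy. The obstruction in (i) thus comes from not knowing the clock.

**(iv)** Let $S$ be $\alpha$-stable, so that $p_T=0$, and let the initial law be uniform. For $\alpha>1/2$, one integral test is necessary for reachability through $dL_t$ when applied to the $L^1$ modulus of continuity. It is sufficient for positive densities when applied to the uniform modulus. The critical Hölder exponent is $2-2\alpha$.

We do not decide the cases of equality in (i) and (ii). The proofs use three classical tools: the compensation formula [1], the entropy estimates for drifts of finite energy [2, 9], and the realization of a flow of densities by a change of measure [4, 5]. The new part is the construction of random flows of densities, adapted to the clock, whose mean at the terminal time is exactly the target.

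We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify a density with the measure it defines. The heat semigroup is $P_r=e^{r\Delta/2}$, with kernel $k_r$. The $L^q$ norm is $\|\cdot\|_q$, and $\|h\|_{-1}:=\|\nabla(-\Delta)^{-1}h\|_2$ for $h$ of mean zero. The letter $C$ denotes constants that may change from line to line.

Section 2 collects facts about the clock and about entropy, and Section 3 states the control problem. Necessary conditions are proved in Section 4 and sufficient conditions in Section 5. Section 6 treats the enlarged filtration and Section 7 the stable subordinator. Section 8 contains the example.

## 2 Preliminaries

Throughout, $S$ is a subordinator with $S_0=0$, drift $\kappa\ge0$ and Lévy measure $\nu$. We assume that $\kappa>0$ or $\nu((0,\infty))=\infty$. Then $S$ is strictly increasing and $L_t:=\inf\{r>0:S_r>t\}$ is continuous. Fix $T>0$ and set
$$R_t:=S_{L_t}-t,\qquad A_t:=t-S_{L_t-},\qquad Y_r:=T-S_r,$$
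$$\bar\nu(y):=\nu((y,\infty)),\qquad p_T:=\mathbb P(R_T=0).$$
Thus $R_t$ is the remaining length of the current trap, and $A_t$ is its age.

We use the following facts from [1, Chapter III]. The function $U(t):=\mathbb E L_t$ is finite. The events $\{R_T=0\}$ and $\{A_T=0\}$ agree almost surely. If $\kappa=0$, then $p_T=0$. If $\kappa>0$, then $U'$ is continuous and positive, and $p_T=\kappa U'(T)$. For $\kappa>0$ we also have, by [17, Proposition 3.2],
$$dL_t=\kappa^{-1}\mathbf 1_{\{R_t=0\}}\,dt=\kappa^{-1}\mathbf 1_{\{A_t=0\}}\,dt. \tag{2.1}$$
The two indicators differ at only countably many times.

On $\{A_T>0\}$, the time $L_T$ is almost surely the unique $r$ with $S_{r-}<T<S_r$. Let $\zeta\ge0$ be predictable for a filtration in which $S$ is a Lévy process. The compensation formula gives
$$\mathbb E[\zeta_{L_T};\,A_T>0]=\mathbb E\int_0^{L_T}\zeta_r\,\bar\nu(Y_r)\,dr. \tag{2.2}$$
Also, $\mathbb P(L_T\le r)\le\mathbb P(S_r\ge T)\le(1-\mathbb Ee^{-S_r})/(1-e^{-T})\le Cr$. Hence
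$$\mathbb E\varphi(L_T)<\infty\quad\text{for every non-increasing }\varphi\ge0\text{ with }\int_0^1\varphi(r)\,dr<\infty. \tag{2.3}$$

The first lemma is a backward form of the small-time law of large numbers for $S$.

**Lemma 2.1.** *Let $\kappa>0$. Almost surely on $\{R_T=0\}$,*
$$\lim_{y\downarrow0}\frac{L_T-L_{T-y}}{y}=\frac1\kappa .$$

**Proof.** By (2.1), $y-\kappa(L_T-L_{T-y})$ is the length of the part of $[T-y,T]$ covered by the intervals $[S_{r-},S_r)$. On $\{R_T=0\}$ none of these intervals contains $T$. So this length is at most
$$N_y:=\sum_r(\Delta S_r\wedge y)\,\mathbf 1_{\{T-y<S_r\le T\}}.$$
The process $S$ spends a time at most $y/\kappa$ in any interval of length $y$. Therefore the compensator of this sum is at most $\kappa^{-1}y\int(z\wedge y)\,\nu(dz)=o(y)$. For the same reason, the compensated sum $\widetilde N_y$ satisfies $\mathbb E\widetilde N_y^2\le\kappa^{-1}y\int(z\wedge y)^2\nu(dz)$. With $y_k=2^{-k}$,
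$$\sum_{k\ge0}y_k^{-2}\,\mathbb E\widetilde N_{y_k}^2\le\frac1\kappa\int\sum_{k\ge0}\frac{(z\wedge y_k)^2}{y_k}\,\nu(dz)\le\frac4\kappa\int(z\wedge1)\,\nu(dz)<\infty .$$
Thus $N_{y_k}/y_k\to0$ almost surely. Since $N_y$ is monotone in $y$, we get $N_y/y\to0$. $\square$

The entropy of a probability density $g$ on $\mathbb T^d$ is $H(g):=\int g\log g\ge0$. The Fisher information of an integrable function $\eta\ge0$ is
$$I(\eta):=\sup_{\Psi\in C^1(\mathbb T^d;\mathbb R^d)}\int(2\operatorname{div}\Psi-|\Psi|^2)\,\eta\,dx .$$
It is finite exactly when $\sqrt\eta\in H^1$, and then it equals $\int|\nabla\eta|^2/\eta$. As a supremum of linear functionals, $I$ is lower semicontinuous and satisfies $I(\int\eta_a\,m(da))\le\int I(\eta_a)\,m(da)$ for every measure $m$.

Fix an initial law $\mu_0$ on $\mathbb T^d$ and put $\psi(r):=\|P_r\mu_0\|_\infty$. This function is non-increasing and satisfies $1\le\psi(r)\le C(1+r^{-d/2})$. The next lemma is known in various forms [2, 9]. We include the short proof.

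**Lemma 2.2.** *Let $\xi_r=\xi_0+\int_0^rv_s\,ds+B_r$ on $\mathbb T^d$. Suppose that $B$ is a Brownian motion for a filtration to which $\xi$ is adapted, that $\xi_0$ has law $\mu_0$, and that $e:=\mathbb E\int_0^\infty|v_s|^2ds<\infty$. Then $\xi_r$ has a density $G_r$ for each $r>0$, and for every $\varepsilon>0$,*
$$H(G_r)\le\frac e2+\log\psi(r),\qquad\int_\varepsilon^\infty I(G_s)\,ds\le6e+4\log\psi(\varepsilon).$$

**Proof.** The law of $\xi$ has relative entropy at most $e/2$ with respect to Brownian motion started from $\mu_0$; see [9] or [12, Proposition 1]. The same bound holds for the marginals at time $r$, and this gives the first inequality.

For $\delta>0$ put $G^\delta_s:=P_\delta G_s$ and $J_s(x):=\mathbb E[v_sk_\delta(x-\xi_s)]$. Itô's formula gives $\partial_sG^\delta=\frac12\Delta G^\delta-\operatorname{div}J$. The Cauchy–Schwarz inequality gives $\int|J_s|^2/G_s^\delta\le\mathbb E|v_s|^2$. Hence
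$$\frac d{ds}H(G^\delta_s)=-\frac12I(G^\delta_s)+\int\frac{J_s\cdot\nabla G_s^\delta}{G_s^\delta}\le-\frac14I(G_s^\delta)+\mathbb E|v_s|^2 .$$
Integrating, we obtain $\int_\varepsilon^\infty I(G_s^\delta)\,ds\le4H(G_\varepsilon)+4e$. Now let $\delta\downarrow0$ and use Fatou's lemma and the first inequality. $\square$

## 3 The control problem

A *basis* is a probability space with a filtration $\{\mathcal G_r\}$ satisfying the usual conditions, together with $X_0$, $B$ and $S$. We require that $X_0$ be $\mathcal G_0$-measurable with law $\mu_0$. We also require that $(B,S)$ be a $\{\mathcal G_r\}$-Lévy process, where $B$ is a Brownian motion on $\mathbb R^d$ independent of $S$. As in [18], $\mathbb F'=\{\mathcal F'_t\}$ is the augmented filtration of $B_{L_t}$.

**Definition 3.1.** Let $u$ be an $\mathbb R^d$-valued $\{\mathcal G_{L_t}\}$-progressively measurable process on some basis. It is a *$dL$-control* if $\mathcal E(u):=\mathbb E\int_0^T|u_t|^2dL_t<\infty$, and its state process on $\mathbb T^d$ is then
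$$X_t=X_0+\int_0^tu_s\,dL_s+B_{L_t}. \tag{3.1}$$
It is a *$dt$-control* if $\mathbb E\int_0^T|u_t|^2dt<\infty$, and its state process is then
$$X_t=X_0+\int_0^tu_s\,ds+B_{L_t}. \tag{3.2}$$
A control is *strong* if it is progressively measurable for $\{\sigma(X_0)\vee\mathcal F'_t\}$. A law $\mu$ is *$dL$-reachable*, or *$dt$-reachable*, if $X_T$ has law $\mu$ for some control of that type.

For deterministic $X_0$, the strong controls are those adapted to $\mathbb F'$, as in [18]. Our necessary conditions hold for all controls in Definition 3.1.

**Remark 3.2.** (i) Adding to (3.1) a mean-field term $\delta(t,X_t,\mathbb P_{X_t})\,dL_t$ with $\delta$ bounded and measurable does not change the reachable laws. Indeed, $(X,u)$ solves (3.1) if and only if $(X,u-\delta(\cdot,X,\mathbb P_X))$ solves the new equation. When $\kappa>0$, (2.1) shows that the same holds for (3.2) with bounded terms $b\,dt+\delta\,dL_t$.

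(ii) The constraint $\mathbb P_{X_T}=\mu$ says that a mean-field terminal cost of the type used in [18] vanishes. The cost is $\mathbb E\,h(X_T,X_T')$, where $X_T'$ is an independent copy of $X_T$ and
$$h(x,y)=k_1(x-y)-P_1\mu(x)-P_1\mu(y)+\int P_1\mu\,d\mu .$$

**Definition 3.3.** For a probability measure $\mu$ on $\mathbb T^d$, the *singular mass* $\mathfrak s(\mu)$ is the mass of its singular part. The *rough mass* is
$$\mathfrak r(\mu):=1-\sup\Big\{\int\eta\,dx:\ 0\le\eta\,dx\le\mu,\ I(\eta)<\infty\Big\}.$$

Let $d=1$. A function of finite Fisher information is then continuous. Conversely, every continuous $\eta\ge0$ is a uniform limit from below of squares of Lipschitz functions. So for a density $f$,
$$1-\mathfrak r(f)=\sup\Big\{\int\eta\,dx:\ \eta\text{ continuous},\ 0\le\eta\le f\text{ a.e.}\Big\}. \tag{3.3}$$
This is the essential lower Riemann integral of $f$.

For the sufficient conditions we assume the following.

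**Hypothesis 3.4.** $\int_0^1\psi(r)\,dr<\infty$.

This holds for every $\mu_0$ if $d=1$, including point masses. For $d\ge2$ it holds if $\mu_0$ has a density in $L^q$ for some $q>d/2$.

We shall work in operational time. For a $dL$-control put $v_r:=u_{S_r}\mathbf 1_{\{r<L_T\}}$. The usual time change gives, for $t\le T$,
$$X_t=\xi_{L_t},\qquad\xi_r:=X_0+\int_0^rv_s\,ds+B_r,\qquad\mathcal E(u)=\mathbb E\int_0^\infty|v_r|^2dr, \tag{3.4}$$
and $\xi$ is $\{\mathcal G_r\}$-adapted. Conversely, every predictable $v$ of finite energy defines a $dL$-control $u_t=v_{L_t}$. This control is strong if $v$ is predictable for the filtration generated by $(X_0,B,S)$. The reason is that $\mathcal F'_t$ determines $L$ on $[0,t]$ as a quadratic variation, and hence determines $B$ on $[0,L_t]$ and $S$ on $[0,L_t)$.

The increments of $B$ after time $r$ are independent of $\mathcal G_r\vee\sigma(S)$, and $X_0$ is independent of $S$. Lemma 2.2 therefore applies under the conditional law given $S$.

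## 4 Necessary conditions for reachability

**Theorem 4.1.** *For every $\kappa\ge0$ and every initial law, a $dL$-reachable law $\mu$ satisfies $\mathfrak r(\mu)\le p_T$.*

**Proof.** Let $u$ be a $dL$-control that reaches $\mu$. Let $G_r$ be the conditional density of $\xi_r$ given $S$. Applying Lemma 2.2 given $S$ and then taking expectations, we get
$$\mathbb E\int_\varepsilon^\infty I(G_r)\,dr\le6\,\mathcal E(u)+4\log\psi(\varepsilon). \tag{4.1}$$
Let $J\subset(0,T]$ be a Borel set and let $\varphi\ge0$ be a Borel function on $\mathbb T^d$. The process $\varphi(\xi_r)\mathbf 1_J(Y_{r-})$ is predictable. We apply (2.2) to it and condition on $S$ in the right-hand side. This shows that the measure $\mathbb P(X_T\in\cdot\,,A_T\in J)$ has the density
$$\eta_J=\mathbb E\int_0^{L_T}\mathbf 1_J(Y_r)\,\bar\nu(Y_r)\,G_r\,dr. \tag{4.2}$$
Now define
$$\eta^\varepsilon:=\mathbb E\int_0^{L_T}\mathbf 1_{\{r\ge\varepsilon,\ Y_r\ge\varepsilon\}}\,\bar\nu(Y_r)\,G_r\,dr .$$
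By (4.2), $\eta^\varepsilon\le\mu$. By (4.1), $I(\eta^\varepsilon)\le\bar\nu(\varepsilon)(6\,\mathcal E(u)+4\log\psi(\varepsilon))<\infty$. As $\varepsilon\downarrow0$, the mass of $\eta^\varepsilon$ increases to $\mathbb P(A_T>0)=1-p_T$. $\square$

A $dt$-control can act during infinitely many traps that accumulate at $T$. The next proof shows that this does not help an agent who is active at $T$.

**Theorem 4.2.** *Let $\kappa>0$. For every initial law, a $dt$-reachable law $\mu$ satisfies $\mathfrak s(\mu)\le1-p_T$.*

**Proof.** It suffices to show that, on $\{R_T=0\}$, the conditional law of $X_T$ given $S$ is almost surely absolutely continuous. Fix a path of $S$ in this event. By Lemma 2.1 and the monotonicity of $L$, there is $c=c(S)>0$ with $L_T-L_t\ge c(T-t)$ for all $t\in[0,T]$.

We spread each displacement $u_t\,dt$ evenly over the remaining operational time. That is, we set
$$v_r:=\mathbf 1_{\{r<L_T\}}\int_0^{S_r}\frac{u_t}{L_T-L_t}\,dt .$$
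Since $t\le S_r$ if and only if $L_t\le r$, the process $v$ is adapted to $\{\mathcal G_r\vee\sigma(S)\}$. Fubini's theorem gives $\int_0^{L_T}v_r\,dr=\int_0^Tu_t\,dt$. By (2.1) and Hardy's inequality,
$$\int_0^{L_T}|v_r|^2dr\le\frac1{\kappa c^2}\int_0^T\Big(\int_0^s\frac{|u_t|}{T-t}\,dt\Big)^2ds\le\frac4{\kappa c^2}\int_0^T|u_t|^2dt .$$
The right-hand side has finite conditional expectation given $S$. Since $X_T=X_0+\int_0^{L_T}v_r\,dr+B_{L_T}$, Lemma 2.2 shows that $X_T$ has a conditional density. $\square$

## 5 Sufficient conditions for reachability

We build controls by prescribing the conditional law of $\xi_r$ given $S$.

**Definition 5.1.** A *plan* is a process $\{G_r;\,0\le r\le L_T\}$ of probability measures, adapted to the filtration of $S$, such that for some constants $\varepsilon>0$ and $0<c\le C$:

1. $G_r=P_r\mu_0$ for $r\le\varepsilon$.
2. On $[\varepsilon,L_T]$ we have $c\le G_r\le C$, and $r\mapsto G_r$ is absolutely continuous for $\|\cdot\|_{-1}$.
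3. $\mathbb E\int_\varepsilon^{L_T\vee\varepsilon}\big(\|\nabla G_r\|_2^2+\|\dot G_r\|_{-1}^2\big)dr<\infty$.

If $\mu_0$ is uniform, we also allow $\varepsilon=0$. A plan is *smooth* if almost surely $r\mapsto G_r$ is Lipschitz into $C^2(\mathbb T^d)$ on compact subsets of $[\varepsilon,L_T)$.

**Lemma 5.2.** *For a plan $G$, let*
$$\mathsf v_r:=\mathbf 1_{\{\varepsilon<r\le L_T\}}\,\frac{\frac12\nabla G_r+\nabla(-\Delta)^{-1}\dot G_r}{G_r}. \tag{5.1}$$
*There is a basis on which (3.1) has a solution with the $dL$-control $u_t=\mathsf v_{L_t}(X_t)$, and for which the conditional law of $X_T$ given $S$ is $G_{L_T}$. In particular, $\mathbb EG_{L_T}$ is $dL$-reachable. If the plan is smooth, the control is strong.*

**Proof.** We take a predictable version of $\mathsf v$. By construction, $\dot G=\frac12\Delta G-\operatorname{div}(\mathsf vG)$ on $(\varepsilon,L_T)$. Let $X_0$, a Brownian motion $W$ and $S$ be independent, with their augmented filtration, and put $\xi:=X_0+W$. Given $S$, the density of $\xi_r$ is at most $\psi(\varepsilon)$ for $r\ge\varepsilon$. Hence $\int|\mathsf v_r(\xi_r)|^2dr<\infty$ almost surely, and we may define
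$$M:=\exp\Big(\int_0^\infty\mathsf v_r(\xi_r)\cdot dW_r-\frac12\int_0^\infty|\mathsf v_r(\xi_r)|^2dr\Big).$$

Fix a path of $S$ with $L_T>\varepsilon$. For $\delta>0$ define $\mathsf v^\delta$ by (5.1) with $G^\delta:=P_\delta G$ in place of $G$. Let $M^\delta$ be the corresponding exponential, multiplied by $(G^\delta_\varepsilon/G_\varepsilon)(\xi_\varepsilon)$. The field $\mathsf v^\delta$ is smooth in $x$, and its $C^k$ norms are square integrable in $r$. Under the probability measure with density $M^\delta$, the process $\xi$ has law $G^\delta_\varepsilon$ at time $\varepsilon$ and has drift $\mathsf v^\delta$ afterwards. Uniqueness for the linear Fokker–Planck equation shows that its marginals on $[\varepsilon,L_T]$ are $G_r^\delta$. Consequently,
$$\mathbb E[M^\delta\log M^\delta\mid S]\le\log\frac Cc+\frac1c\int_\varepsilon^{L_T}\big(\|\nabla G_r\|_2^2+\|\dot G_r\|_{-1}^2\big)dr .$$
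So the family $\{M^\delta\}$ is uniformly integrable given $S$. As $\delta\downarrow0$, we have $\mathsf v^\delta\to\mathsf v$ in $L^2(dr\,dx)$ and $G_\varepsilon^\delta\to G_\varepsilon$ uniformly. Thus $M^\delta\to M$ in probability, and therefore in $L^1$, given $S$. It follows that $\mathbb E[M\mid S]=1$. It also follows that, under $\mathbb Q:=M\cdot\mathbb P$, the conditional law of $\xi_r$ given $S$ is $G_r$ for $r\le L_T$. Both statements are trivial if $L_T\le\varepsilon$.

Put $B_r:=W_r-\int_0^r\mathsf v_s(\xi_s)\,ds$. The density process of $\mathbb Q$ is continuous and starts from $1$. By Girsanov's theorem [11, Theorem III.3.24], the characteristics of $(B,S)$ under $\mathbb Q$ are those of $(W,S)$ under $\mathbb P$. So $\mathbb Q$ defines a basis. The energy equals $\mathbb E\iint|\mathsf v_r|^2G_r\,dx\,dr$, which is finite by conditions 2 and 3.

If the plan is smooth, then $\mathsf v_r$ is Lipschitz in $x$, locally uniformly in $r<L_T$. Picard iteration then shows that $\xi$ is adapted to $(X_0,B,S)$. $\square$

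**In the rest of this section, $\kappa>0$ and Hypothesis 3.4 holds.**

We now construct a plan that holds the population at a regular density $\eta$ until shortly before $T$. It then moves the active agents, scale by scale, to an arbitrary bounded density $g$. It gives up on an agent whose clock falls too far behind.

Fix $\varepsilon>0$ and an integer $K$ with $2^{1-K}<T$. Put
$$\tau_k:=2^{-k},\qquad r_k:=L_{T-\tau_k},\qquad\ell_k:=\frac{\tau_k}{4\kappa},$$
and define the events
$$E_K:=\{r_K\ge2\varepsilon,\ r_K>r_{K-1}\},\qquad E_{k+1}:=E_k\cap\{r_{k+1}-r_k\ge\ell_k\},\qquad E_\infty:=\bigcap_{k\ge K}E_k .$$
Let $\eta$ and $g$ be probability densities that are bounded above and away from zero, with $\eta\in H^1$. Set $g_{K-1}:=\eta$, and $g_k:=P_{\tau_k}g$ for $k\ge K$. Let $\chi(s):=(s\vee0)\wedge1$. Define $G_r:=P_r\mu_0$ for $r\le\varepsilon$, and for $\varepsilon\le r\le L_T$ define
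$$G_r:=P_\varepsilon\mu_0+\chi\Big(\frac{r-\varepsilon}\varepsilon\Big)(\eta-P_\varepsilon\mu_0)+\sum_{k\ge K}\mathbf 1_{E_k}\,\chi\Big(\frac{r-r_k}{\ell_k}\Big)(g_k-g_{k-1}). \tag{5.2}$$
For $r<L_T$ the sum is finite, because $r_k\uparrow L_T$. For $r=L_T$ it is finite off $E_\infty$. On $E_\infty$ it converges in $L^2$, and $G_{L_T}=g$.

**Lemma 5.3.**

*(i) Formula (5.2) defines a plan, which is smooth if $\eta$ is smooth. Moreover,*
$$\mathbb EG_{L_T}=D+a\eta+\sum_{k\ge K}\beta_kP_{\tau_k}g+pg, \tag{5.3}$$
*where the function $D\ge0$ and the numbers $a,\beta_k\ge0$ and $p=\mathbb P(E_\infty)$ do not depend on $\eta$ or $g$.*

*(ii) Put $\beta:=\sum_k\beta_k$. For every $\theta>0$ there is $\varepsilon>0$ such that $\mathbb P(L_T\le2\varepsilon)<\theta$ and, for all large $K$,*
$$\|D\|_\infty\le\theta,\qquad\beta\le\theta,\qquad p_T-\theta\le p\le p_T. \tag{5.4}$$

*(iii) Let $F$ satisfy $0<c_1\le F\le C_1$ and $\int F=p+\beta$. Suppose that (5.4) holds with $\theta\le c_1p_T/(4C_1)$. Then there is a probability density $g$, bounded above and away from zero, such that*
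$$pg+\sum_{k\ge K}\beta_kP_{\tau_k}g=F .$$

**Proof.** (i) Each $r_k$ is a stopping time and $E_k$ is known at time $r_k$, so $G$ is adapted. By the definition of the events $E_k$, each interpolation in (5.2) is complete before the next one starts. Thus for $\varepsilon\le r<L_T$, the density $G_r$ is a convex combination of two consecutive members of the sequence $P_\varepsilon\mu_0,\eta,g_K,g_{K+1},\dots$. The weights depend only on $S$. This gives the bounds in condition 2, the smoothness statement and (5.3).

For $k\ge K$, the density $g_k$ has positive weight only when $r>r_k$. By (2.1), $L_T-r_k\le\tau_k/\kappa$ and $L_T\le T/\kappa$. The integral in condition 3 is therefore at most a finite constant plus
$$\frac1\kappa\sum_{k\ge K}\tau_k\|\nabla P_{\tau_k}g\|_2^2+4\kappa\sum_{k>K}\tau_k^{-1}\|P_{\tau_k}g-P_{2\tau_k}g\|_{-1}^2 .$$
With $x_{k,n}:=4\pi^2|n|^2\tau_k$, Parseval's identity bounds this by
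$$C\sum_{n\ne0}|\widehat g(n)|^2\sum_k\Big(x_{k,n}e^{-x_{k,n}}+x_{k,n}^{-1}\big(e^{-x_{k,n}/2}-e^{-x_{k,n}}\big)^2\Big).$$
Each term of the inner sum is at most $C\min(x_{k,n},x_{k,n}^{-1})$. So the whole expression is at most $C\|g\|_2^2$, and $G$ is a plan.

(ii) The function $D$ is the contribution of $P_{L_T\wedge\varepsilon}\mu_0$, which has weight zero when $L_T\ge2\varepsilon$. Hence
$$\|D\|_\infty\le\mathbb E[\psi(L_T/2);\,L_T\le2\varepsilon].$$
By Hypothesis 3.4 and (2.3), we can choose $\varepsilon$ so that the right-hand side is less than $\theta$. As $\psi\ge1$, this also gives $\mathbb P(L_T\le2\varepsilon)<\theta$.

The event $E_\infty$ increases with $K$ and is contained in $\{A_T=0,\,L_T>2\varepsilon\}$. By Lemma 2.1, $(r_{k+1}-r_k)/\tau_k\to1/(2\kappa)$ almost surely on $\{A_T=0\}$. Thus, as $K\to\infty$,
$$p\uparrow\mathbb P(A_T=0,\,L_T>2\varepsilon)>p_T-\theta .$$
Finally, some $g_k$ with $k\ge K$ can have positive weight in $G_{L_T}$ only if $2\varepsilon\le r_K<L_T$ and $E_\infty$ fails. The inequality $r_K<L_T$ implies $A_T\le\tau_K$. Therefore
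$$\beta\le\mathbb P(A_T\le\tau_K,\,L_T>2\varepsilon)-p\longrightarrow0 .$$

(iii) The operator $\sum_k\beta_kP_{\tau_k}$ has norm at most $\beta$ on $L^\infty$, and $p-\beta\ge p_T/2$. A Neumann series gives a solution $g$ with $\|g\|_\infty\le2C_1/p_T$. Then $pg\ge c_1-2\theta C_1/p_T\ge c_1/2$. Integrating the equation gives $\int g=1$. $\square$

**Theorem 5.4.** *Let $\kappa>0$ and assume Hypothesis 3.4. Let $f$ be a probability density that is bounded above and away from zero. If $\mathfrak r(f)<p_T$, then $f$ is $dL$-reachable. When $d=1$, it is reachable by a strong control.*

**Proof.** Let $0<c\le f\le C_1$. Choose $\eta_0$ with $0\le\eta_0\le f$, $I(\eta_0)<\infty$ and $\int\eta_0>1-p_T$. Since $\eta_0$ is bounded, it lies in $H^1$. For small $s>0$, the function $\eta_1:=(1-2s)\eta_0+sc$ satisfies
$$c'\le\eta_1\le f-c',\qquad m:=\int\eta_1>1-p_T, \tag{5.5}$$
with $c'=sc$. If $d=1$, then $\eta_1$ is continuous. In that case we replace it by $P_\delta\eta_1$ for small $\delta$, and (5.5) persists with $c'=sc/2$.

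Put $\eta:=\eta_1/m$. Take $\theta>0$ smaller than each of $m-1+p_T$, $c'/2$ and $c'p_T/(8C_1)$. Choose $\varepsilon$ and $K$ by Lemma 5.3(ii). Then $a\le1-p\le1-p_T+\theta\le m$, so $a\eta\le\eta_1$. The function $F:=f-D-a\eta$ therefore satisfies $c'/2\le F\le C_1$. Integrating (5.3) shows that $\int F=p+\beta$.

Let $g$ be given by Lemma 5.3(iii). Then $\mathbb EG_{L_T}=f$ by (5.3), and Lemma 5.2 completes the proof. $\square$

**Theorem 5.5.** *Let $\kappa>0$ and assume Hypothesis 3.4. Let $\mu$ be a probability measure with $\mu\ge c\,dx$ for some $c>0$. If $\mathfrak s(\mu)<1-p_T$, then $\mu$ is reachable by a strong $dt$-control.*

**Proof.** We divide the proof into three steps.

*Step 1: the parameters.* Truncating the density of the absolutely continuous part of $\mu$, we find $f_0$ with
$$c\le f_0\le C_1,\qquad f_0\,dx\le\mu,\qquad m:=\int f_0>p_T .$$
Take $\theta>0$ smaller than $m-p_T$ and $cp_T^2/(8C_1)$. Choose $\varepsilon$ by Lemma 5.3(ii). Write $\tau:=\tau_K$ and define
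$$\Sigma:=\{r_{K-1}=r_K\ge2\varepsilon\},\qquad\Sigma_0:=\Sigma\cap\{L_T=r_K\},\qquad q:=\mathbb P(\Sigma_0).$$
On $\Sigma$ the agent is trapped during $[T-2\tau,T-\tau]$, and on $\Sigma_0$ it stays trapped until $T$. As $K\to\infty$, the event $\Sigma_0$ increases to $\{A_T>0,\,L_T\ge2\varepsilon\}$. Also $\tau\,\nu([\tau,\infty))\to0$. So we can fix $K$ such that (5.4) holds and
$$1-p_T-\theta\le q\le1-p_T,\qquad2\kappa^{-1}\tau\,\nu([\tau,\infty))\le\theta. \tag{5.6}$$
Then $q>0$ and $1-q\le m$. Hence
$$\varrho:=\frac1q\Big(\mu-\frac{1-q}m\,f_0\,dx\Big)$$
is a probability measure.

*Step 2: the control.* Take the plan (5.2) with $\eta=1$ and a density $g$ to be chosen later. By Lemma 5.2 it is realized by a strong $dL$-control. By (2.1) this is also a strong $dt$-control; call it $u^0$ and call its state $X^0$. The event $\Sigma$ is disjoint from $E_K$. So on $\Sigma$ we have $G_r=1$ and $\mathsf v_r=0$ for $r>2\varepsilon$.

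The bridge $\{B_r-\frac r\varepsilon B_\varepsilon;\,r\le\varepsilon\}$ is independent of $(X_0,S,\{B_r;\,r\ge\varepsilon\})$. On $\Sigma$ it has been observed by time $T-\tau$. Let $Z$ and $V$ be independent functions of this bridge, with $Z$ of law $\varrho$ and $V$ uniform on $[0,1]^d$. Let $z\in[0,1)^d$ represent $Z-X^0_{T-\tau}$. Put $y:=T-S_{r_K}$. Then $y\le0$ on $\Sigma_0$, and $0<y\le\tau$ on $\Sigma\setminus\Sigma_0$. Define
$$u_t:=u_t^0+\mathbf 1_\Sigma\,\mathbf 1_{\{t>T-\tau\}}\Big(\frac z\tau+\mathbf 1_{\{t>T-y\}}\,\frac1y\Big(\frac y\tau\Big)^{1/(2d)}V\Big),\qquad t\le T,$$
where the last term is zero if $y\le0$. This process is adapted to $\{\sigma(X_0)\vee\mathcal F'_t\}$, because the time $T-y$ at which the trap ends has been observed when $t>T-y$.

On $\Sigma$ we have $\Delta S_{r_K}\ge\tau$. By the compensation formula and (2.1), for Borel $\varphi\ge0$,
$$\mathbb E[\varphi(y);\,\Sigma\setminus\Sigma_0]\le\mathbb E\sum_r\mathbf 1_{\{\Delta S_r\ge\tau\}}(\varphi\mathbf 1_{(0,\tau]})(T-S_r)\le\frac{\nu([\tau,\infty))}\kappa\int_0^\tau\varphi(s)\,ds. \tag{5.7}$$
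Taking $\varphi(s)=s^{1/d-1}$ shows that $u$ has finite energy.

*Step 3: the terminal law.* On $\Sigma_0$ we have $X_T=Z$. On $\Sigma\setminus\Sigma_0$ we have
$$X_T=Z+B_{L_T}-B_{r_K}+(y/\tau)^{1/(2d)}V .$$
Given $Z$, $S$ and $B_{L_T}-B_{r_K}$, this variable has a density bounded by $(\tau/y)^{1/2}$. By (5.7) and (5.6), the measure $\mathbb P(X_T\in\cdot\,,\Sigma\setminus\Sigma_0)$ has a density $D'\le\theta$. This density does not depend on $g$.

Off $\Sigma$ we have $X_T=X^0_T$, while $G_{L_T}=1$ on $\Sigma$. By (5.3), the law of $X_T$ is therefore
$$q\varrho+\Big(D+D'+a'+\sum_k\beta_kP_{\tau_k}g+pg\Big)dx,\qquad a':=a-\mathbb P(\Sigma).$$
Here $0\le a'\le1-p-q\le2\theta$. Put $F:=\frac{1-q}mf_0-D-D'-a'$. Then
$$cp_T/2\le cp_T-4\theta\le F\le C_1,\qquad\int F=1-\int D-a=p+\beta .$$
With $g$ given by Lemma 5.3(iii), the law of $X_T$ is $q\varrho+\frac{1-q}mf_0\,dx=\mu$. $\square$

## 6 Controls adapted to the enlarged filtration

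Let $\widetilde{\mathbb F}=\{\widetilde{\mathcal F}_t\}$ be the filtration used in [18] for backward equations. It is obtained by adding $\{L_s;\,s\le T\}$ to the filtration of $B$ at time zero and then changing time by $L$. In this section only, $u$ in (3.1) is progressively measurable for $\{\sigma(X_0)\vee\widetilde{\mathcal F}_t\}$.

**Theorem 6.1.** *Let $\kappa\ge0$ and assume Hypothesis 3.4. Let $f\ge c>0$ be a probability density. There is such a control with $\mathcal E(u)<\infty$ and $\mathbb P_{X_T}=f$ if and only if $H(f)<\infty$.*

**Proof.** Lemma 2.2 still applies given $S$. If $f$ is reached, then convexity of $H$ and (2.3) give
$$H(f)\le\tfrac12\mathcal E(u)+\mathbb E\log\psi(L_T)<\infty .$$

Conversely, let $H(f)<\infty$. By (2.3) there is $\varepsilon>0$ such that $D:=\mathbb E[P_{L_T}\mu_0;\,L_T<\varepsilon]\le c/2$. Then $g:=(f-D)/\mathbb P(L_T\ge\varepsilon)$ is a probability density of finite entropy.

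On $\{L_T<\varepsilon\}$ use no control. If $L_T=\ell\ge\varepsilon$ and $X_0=x$, put $h:=g/k_\ell(\cdot-x)$ and use the Föllmer drift
$$v_r=\nabla\log P_{\ell-r}h(\xi_r),\qquad r<\ell .$$
This drift is smooth for $r<\ell$, so the solution is strong. It gives $\xi_\ell$ the law $g$, and its conditional energy is $2\int g\log h$; see [6, 9, 12]. This energy is at most $2H(g)-2\log\inf k_\varepsilon$, uniformly in $x$ and $\ell$. The law of $X_T$ is $D+\mathbb P(L_T\ge\varepsilon)\,g=f$. $\square$

The proof of Theorem 4.1 fails for these controls at one point: $\xi$ is no longer predictable for a filtration in which $S$ is a Lévy process, so (2.2) does not apply.

## 7 Reachable laws for the stable subordinator

When $\kappa=0$, Theorem 4.1 says that $dL$-reachable laws have no rough mass. We now measure how regular they are. In this section $\mathbb Ee^{-\lambda S_r}=e^{-r\lambda^\alpha}$ with $0<\alpha<1$, and $\mu_0$ is uniform. Thus $\bar\nu(y)=y^{-\alpha}/\Gamma(1-\alpha)$ and $U'(t)=t^{\alpha-1}/\Gamma(\alpha)$.

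For $k\ge0$ put $J_k:=(2^{-k-1}T,2^{-k}T]$ and $m_k:=2^{-k(1-\alpha)}$. By (2.2),
$$\mathbb E\int_0^{L_T}\mathbf 1_{J_k}(Y_r)\,dr\asymp2^{-k},\qquad a_k:=\mathbb P(A_T\in J_k)\asymp m_k,\qquad\sum_ka_k=1. \tag{7.1}$$
Here $\asymp$ means that the ratio is bounded above and below by positive constants depending on $\alpha$ and $T$. For a density $f$ and $q\in\{1,\infty\}$, let
$$\omega_q(h):=\sup_{|z|\le h}\|f(\cdot+z)-f\|_q,\qquad\mathcal N_q(f):=\int_0^1\omega_q(h)^{1/(1-\alpha)}\,\frac{dh}{h^3}.$$

**Theorem 7.1.** *Let $S$ be $\alpha$-stable and let $\mu_0$ be uniform.*

*(i) Every $dL$-reachable law has a density $f$. If $\alpha>1/2$, then $\mathcal N_1(f)<\infty$. If $\alpha=1/2$, then $\omega_1(h)=O(h\sqrt{\log(1/h)})$ as $h\downarrow0$. If $\alpha<1/2$, then $f\in W^{1,1}$.*

*(ii) Let $\alpha>1/2$. Every continuous, strictly positive probability density $f$ with $\mathcal N_\infty(f)<\infty$ is reachable by a strong $dL$-control.*

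**Proof.** (i) By (4.2), the law of $X_T$ has the density $f=\sum_k\eta_{J_k}$. Put
$$i_k:=\mathbb E\int_0^{L_T}\mathbf 1_{J_k}(Y_r)\,I(G_r)\,dr .$$
Since $\psi\equiv1$, (4.1) gives $\sum_ki_k\le6\,\mathcal E(u)$. By (4.2), $I(\eta_{J_k})\le C2^{k\alpha}i_k$. The Cauchy–Schwarz inequality then gives
$$\|\nabla\eta_{J_k}\|_1\le\big(a_kI(\eta_{J_k})\big)^{1/2}\le Cm_k(2^ki_k)^{1/2}. \tag{7.2}$$
Consequently,
$$\omega_1(h)\le C\sum_km_k\min\{1,\,h(2^ki_k)^{1/2}\}. \tag{7.3}$$

If $\alpha<1/2$, the right-hand side of (7.2) is summable, so $f\in W^{1,1}$. If $\alpha=1/2$, splitting (7.3) at $k=n$ gives $\omega_1(h)\le C(h\sqrt{n+1}+2^{-n/2})$. We then take $n=\lceil2\log_2(1/h)\rceil$.

Let $\alpha>1/2$, and fix $0<\delta<2\alpha-1$. Put
$$j_k:=2^{-\delta k}+\sum_l2^{-\delta|k-l|}i_l,\qquad h_k:=(2^kj_k)^{-1/2}.$$
Then $j_k\ge i_k$, $\sum_kj_k<\infty$ and $2^{-\delta}\le j_{k+1}/j_k\le2^\delta$. So $h_k$ decreases to zero. Moreover, $m_k/h_k$ grows by a factor of at least $2^{(2\alpha-1-\delta)/2}>1$ at each step. By (7.3),
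$$\omega_1(h_n)\le C\sum_{k\le n}\frac{m_kh_n}{h_k}+C\sum_{k>n}m_k\le Cm_n .$$
Therefore
$$\int_0^{h_0}\omega_1(h)^{1/(1-\alpha)}\frac{dh}{h^3}\le C\sum_n2^{-n}h_{n+1}^{-2}\le C\sum_nj_{n+1}<\infty .$$

(ii) Write $\omega:=\omega_\infty$ and $c:=\min f$. By scaling, the number
$$c_\alpha:=y^{2\alpha}\int_{(0,y)}\big((y-z)^{-\alpha}-y^{-\alpha}\big)\,\nu(dz)$$
does not depend on $y>0$. It is finite because $\alpha<1$. Fix $\lambda\ge\max\{2/c,\ (c_\alpha+1)\Gamma(1-\alpha)\}$ and put $F:=f+(f-1)/\lambda$. Then $F$ is a probability density, $F\ge c/2$, and its modulus of continuity is at most $2\omega$.

*Step 1: a decomposition of $F$.* For $\theta>0$ let
$$h_k:=\max\{h\le2^{-k\alpha/2}:\ \omega(h)\le\theta m_k\}.$$
This sequence is positive and non-increasing. Since $\omega(h)>\theta m_k$ for $h_k<h\le2^{-k\alpha/2}$,
$$h_k^{-2}\le2^{k\alpha}+2\int_0^1\mathbf 1_{\{\omega(h)>\theta m_k\}}\frac{dh}{h^3}.$$
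Multiplying by $2^{-k}=m_k^{1/(1-\alpha)}$ and summing, we get
$$\sum_k2^{-k}h_k^{-2}\le\sum_km_k+4\theta^{-1/(1-\alpha)}\mathcal N_\infty(f)<\infty. \tag{7.4}$$

Let $\varphi$ be a smooth even probability density supported in the unit ball of $\mathbb R^d$. Put $F_k(x):=\int F(x+h_kz)\varphi(z)\,dz$. Then $\|F_k-F\|_\infty\le2\theta m_k$ and $\|\nabla F_k\|_\infty\le C\theta m_k/h_k$. Since $0\le1-\widehat\varphi(h_kn)\le Ch_k^2|n|^2$, Parseval's identity gives
$$\begin{aligned}\|F_k-F\|_{-1}^2&\le Ch_k^2\sum_n\big(1-\widehat\varphi(h_kn)\big)|\widehat F(n)|^2\\&=\frac{Ch_k^2}2\int\|F(\cdot+h_kz)-F\|_2^2\,\varphi(z)\,dz\le C\theta^2h_k^2m_k^2 .\end{aligned}$$

Define $g_0:=F_0$, and $g_k:=F_0+(F_k-F_{k-1})/a_k$ for $k\ge1$. By (7.1), $\|g_k-F_0\|_\infty\le C\theta$. We fix $\theta$ so that this is at most $c/4$. Then the $g_k$ are smooth probability densities with $c/4\le g_k\le C$. Writing $g^y:=g_k$ for $y\in J_k$, we have
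$$\sum_ka_kg_k=F,\qquad\|\nabla g_k\|_2\le\frac C{h_k},\qquad\|g^y-F_0\|_{-1}^2\le Cy^\alpha. \tag{7.5}$$

*Step 2: the plan.* Let $G$ relax towards $g^{Y_r}$ at $\lambda$ times the rate at which the final trap arrives:
$$\dot G_r=\lambda\,\bar\nu(Y_r)\,(g^{Y_r}-G_r)\quad\text{for }r<L_T,\qquad G_0=1. \tag{7.6}$$
Almost surely $Y_r\ge A_T>0$ for $r<L_T$. So along each path, $G_r$ is a convex combination of $1$ and finitely many $g_k$. Integrating (7.6) and using (2.2) and (7.5), we find
$$\mathbb EG_{L_T}=1+\lambda\,(F-\mathbb EG_{L_T}).$$
Hence $\mathbb EG_{L_T}=(1+\lambda F)/(1+\lambda)=f$. By Lemma 5.2, it remains to check condition 3 of Definition 5.1 with $\varepsilon=0$.

*Step 3: the energy.* Put $w_r:=\|\nabla G_r\|_2^2$. By (7.6),
$$\frac{\dot w_r}{\lambda\bar\nu(Y_r)}\le\|\nabla g^{Y_r}\|_2^2-w_r .$$
The function $r\mapsto1/\bar\nu(Y_r)$ is non-increasing, $w\ge0$ and $w_0=0$. Integration by parts shows that the left-hand side has a non-negative integral over $[0,L_T)$. By (7.1), (7.5) and (7.4),
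$$\mathbb E\int_0^{L_T}w_r\,dr\le\mathbb E\int_0^{L_T}\|\nabla g^{Y_r}\|_2^2\,dr\le C\sum_k2^{-k}h_k^{-2}<\infty .$$

Next put $\rho_r:=\|G_r-F_0\|_{-1}^2$. By (7.5) and (7.6),
$$\dot\rho_r\le\lambda\bar\nu(Y_r)(CY_r^\alpha-\rho_r),\qquad\|\dot G_r\|_{-1}^2\le C(Y_r^{-\alpha}+\rho_rY_r^{-2\alpha}).$$
By (2.2), $\mathbb E\int_0^{L_T}Y_r^{-\alpha}dr=\Gamma(1-\alpha)$. It remains to bound the term $\rho_rY_r^{-2\alpha}$.

Let $\sigma_n:=\inf\{r:Y_r<1/n\}\le L_T$. Apply the product rule to the non-negative process $\rho_rY_r^{-\alpha}\mathbf 1_{\{Y_r>0\}}$. Since $Y$ moves only by jumps,
$$0\le\rho_0T^{-\alpha}+\int_0^{\sigma_n}\dot\rho_rY_r^{-\alpha}dr+\sum_{r\le\sigma_n}\rho_r\big(Y_r^{-\alpha}-Y_{r-}^{-\alpha}\big)\mathbf 1_{\{Y_r>0\}} .$$
Put $Q_n:=\mathbb E\int_0^{\sigma_n}\rho_rY_r^{-2\alpha}dr$. This is finite, because $\rho$ is bounded and $\mathbb EL_T<\infty$. By the compensation formula, the sum above has expectation $c_\alpha Q_n$. Therefore
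$$\Big(\frac\lambda{\Gamma(1-\alpha)}-c_\alpha\Big)Q_n\le\rho_0T^{-\alpha}+C\lambda\,\mathbb E\int_0^{L_T}\bar\nu(Y_r)\,dr=\rho_0T^{-\alpha}+C\lambda .$$
The factor on the left is at least $1$. Almost surely $\sigma_n=L_T$ for large $n$, so monotone convergence gives $\mathbb E\int_0^{L_T}\rho_rY_r^{-2\alpha}dr<\infty$. Thus $G$ is a smooth plan. $\square$

**Corollary 7.2.** *Let $S$ be $\alpha$-stable, let $\mu_0$ be uniform, and let $0<\gamma<1$. All strictly positive probability densities in $C^\gamma(\mathbb T^d)$ are $dL$-reachable if and only if $\gamma>2-2\alpha$. If $\gamma\le2-2\alpha$, there are unreachable densities arbitrarily close to $1$ in $C^\gamma$.*

**Proof.** If $\gamma>2-2\alpha$, then $\alpha>1/2$ and $\mathcal N_\infty(f)<\infty$ for every $f\in C^\gamma$. So Theorem 7.1(ii) applies.

Otherwise, for small $s>0$, consider the Weierstrass function
$$f(x)=1+s\sum_{j\ge0}2^{-j\gamma}\cos(2\pi2^jx_1),$$
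which is a positive density in $C^\gamma$. A shift by $2^{-j-1}e_1$ changes the sign of its Fourier coefficient at $2^je_1$. Hence $\omega_1(2^{-j-1})\ge s2^{-j\gamma}$, and so $\omega_1(h)\ge sh^\gamma$ for $h\le1/2$. This violates Theorem 7.1(i) in each of its three cases. $\square$

## 8 Example

Let $d=1$ and let $X_0=x_0$ be deterministic. Let $S$ have Laplace exponent $\lambda+\sqrt\lambda$, so that $\kappa=1$. The Laplace transform of $U'$ is $1/(\lambda+\sqrt\lambda)$, and hence
$$p_T=e^T\operatorname{erfc}(\sqrt T)=\frac2{\sqrt\pi}\int_0^\infty e^{-s^2-2s\sqrt T}\,ds .$$
This function decreases strictly from $1$ to $0$. Fix $\vartheta\in(0,1)$, and let $T_*$ be the unique time with $p_{T_*}=\vartheta$.

Let $\mathcal C\subset\mathbb T$ be a closed nowhere dense set of positive measure $|\mathcal C|$, and let $x_1\in\mathbb T$. Consider the two targets
$$f:=1-\vartheta+\frac\vartheta{|\mathcal C|}\mathbf 1_{\mathcal C},\qquad\mu:=\vartheta\,dx+(1-\vartheta)\,\delta_{x_1}.$$

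**Proposition 8.1.**

*(i) The density $f$ is reachable by a strong $dL$-control if $T<T_*$, and is not $dL$-reachable if $T>T_*$. For every $T>0$ it is reachable by a strong $dt$-control, and also through $dL_t$ by an $\widetilde{\mathbb F}$-adapted control of finite energy.*

*(ii) The law $\mu$ is reachable by a strong $dt$-control if $T>T_*$, and is not $dt$-reachable if $T<T_*$.*

**Proof.** Hypothesis 3.4 holds because $d=1$. A continuous minorant of $f$ is at most $1-\vartheta$ on the dense open set $\mathbb T\setminus\mathcal C$, and hence everywhere. So $\mathfrak r(f)=\vartheta$ by (3.3). Moreover, $\mathfrak s(f)=0$ and $H(f)<\infty$. Part (i) now follows from Theorems 4.1, 5.4, 5.5 and 6.1. Since $\mathfrak s(\mu)=1-\vartheta$, part (ii) follows from Theorems 4.2 and 5.5. $\square$

**Remark 8.2.** For Brownian motion, $f$ is reachable at every time and $\mu$ at no time. For the sub-diffusion, the same instant $T_*$ is a deadline for $f$ under $dL$-controls and a minimal time for $\mu$ under $dt$-controls. Our results do not cover $T=T_*$.

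## References

[1] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[2] V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. Global regularity and bounds for solutions of parabolic equations for probability measures. *Theory Probab. Appl.* **50** (2006), 561–581.

[3] F. Camilli and R. De Maio. A time-fractional mean field game. *Adv. Differential Equations* **24** (2019), 531–554.

[4] E. A. Carlen. Conservative diffusions. *Comm. Math. Phys.* **94** (1984), 293–315.

[5] P. Cattiaux and C. Léonard. Minimization of the Kullback information of diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** (1994), 83–132.

[6] P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.* **23** (1991), 313–329.

[7] S. Dweik, N. Ghoussoub, Y.-H. Kim and A. Z. Palmer. Stochastic optimal transport with free end time. *Ann. Inst. H. Poincaré Probab. Statist.* **57** (2021), 700–725.

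[8] X. Feng and Z. Meng. Linear quadratic mean-field teams with sub-diffusions. arXiv:2612.26523.

[9] H. Föllmer. Time reversal on Wiener space. In *Stochastic Processes – Mathematics and Physics*, Lecture Notes in Math. **1158**, Springer, 1986, 119–129.

[10] D. Goreac, J. Li and X. Zhang. Controllability concepts for mean-field dynamics with reduced-rank coefficients. arXiv:2503.14278.

[11] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, 2003.

[12] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49** (2013), 885–899.

[13] C. Léonard. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* **34** (2014), 1533–1574.

[14] Y. Li, H. Wang and W. Li. A time-fractional optimal transport and mean-field planning: formulation and algorithm. arXiv:2309.00953.

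[15] A. Porretta. On the planning problem for the mean field games system. *Dyn. Games Appl.* **4** (2014), 231–256.

[16] Q. Tang and F. Camilli. Variational time-fractional mean field games. arXiv:1812.05431.

[17] S. Zhang and Z.-Q. Chen. Stochastic maximum principle for subdiffusions and its applications. *SIAM J. Control Optim.* **62** (2024), 953–981.

[18] S. Zhang and Z.-Q. Chen. Mean-field stochastic differential equations driven by sub-diffusions and their control problem. arXiv:2609.22883.

[19] S. Zhang and Z.-Q. Chen. Stochastic maximum principle for multi-dimensional sub-diffusions with general subordinators. arXiv:2612.45299.

[20] S. Zhang and Z.-Q. Chen. Dynamic programming principle and viscosity solutions of Hamilton–Jacobi–Bellman equations for sub-diffusions. arXiv:2612.47124.
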